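\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Zero-Temperature Limit of Soft K-Means without a Margin:\\ Sharp Rates and Exact Global Recovery with Entmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropic relaxation $F_\sigma$ of the K-Means distortion $J$ lies within $\varepsilon=2n\sigma^2\log k$ of $J$, so its minimal value and its minimizers solve K-Means up to $\varepsilon$. We show that at low temperature the error is of second order in $\varepsilon$ on every dataset. The data enter only through the elbow gap $G$, the difference between the optimal distortions with $k-1$ and with $k$ centroids. No margin, density or uniqueness of the optimum is assumed. For $\varepsilon<G$, the minimal values differ by at most $\frac{\pi^2}{6}(1-\frac1k)\,n^2\sigma^4/(G-\varepsilon)$, and every minimizer of $F_\sigma$ is optimal for $J$ up to twice this amount. The first constant is best possible for $k=2$. For $\sigma^2\le G/(6n^2)$, both errors are at most $22\sigma^2e^{-2G/(n^2\sigma^2)}$. With Entmax-1.5 responsibilities and $n\ge3$, the relaxed problem has exactly the global minimizers of K-Means for every $\sigma\le\sqrt G/n$. Under mild conditions on $n$ and $k$, we determine the worst-case value gap up to absolute constants for $\varepsilon\le G/2$, we find the exact worst-case Entmax threshold, and we show that the first-order bound has the right order for $\varepsilon\ge64G$.
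\end{abstract}

\section{Introduction}

A standard way to make K-Means differentiable is to replace each nearest-centroid assignment by a Softmax over squared distances at temperature $2\sigma^2$ \citep{rose1998}. The resulting objective $F_\sigma$ is that of a normalized Gaussian RBF layer. \citet[Theorem~4 and Corollary~5]{felix2026} justify the replacement by the uniform estimate
\begin{equation}
0\le J(\mu)-F_\sigma(\mu)\le\varepsilon:=2n\sigma^2\log k.
\label{eq:old}
\end{equation}
It implies $\Gamma$-convergence, and it bounds by $\varepsilon$ both the gap between the minimal values and the excess distortion of a soft minimizer. At a fixed configuration with a positive margin, the same authors obtain an exponentially small gap, and a zero gap for Entmax-1.5. These finer estimates do not bound the relaxed minimum from below, because the relaxed minimizer need not be near a configuration whose margin is known. How well does the relaxed problem solve K-Means when nothing is assumed about margins?

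The answer depends on one number, the elbow gap $G$ by which the $k$-th centroid lowers the optimal distortion. The bound \eqref{eq:old} has the right order only while $\varepsilon$ is at least of order $G$. Below that level the error is quadratic in the temperature, and below $\sigma\approx\sqrt G/n$ it is exponentially small for Softmax and zero for Entmax-1.5. The reason is that a global minimizer cannot leave much mass undecided between two clusters: giving that mass to one of them and translating both centroids would lower the energy. Table~\ref{tab:summary} compares the bounds.

\paragraph{Main contributions.}
\begin{enumerate}
\item[(i)] \emph{Quadratic rate.} The error per observation improves from $O(\sigma^2\log k)$ to $O(\sigma^4/g)$, where $g=G/n$, for minimal values and for minimizers (Theorem~\ref{thm:main}). The estimate extends to arbitrary configurations, and its statement on values to every distribution with a second moment (Corollaries~\ref{cor:local} and~\ref{cor:population}).
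\item[(ii)] \emph{Exponential rate.} An exponential bound holds from an explicit temperature on, with no factor of $n$ or $k$ in front (Theorem~\ref{thm:main}).
\item[(iii)] \emph{Exact global recovery.} Below an explicit threshold, the Entmax-1.5 relaxation and K-Means have the same minimal value and the same global minimizers (Theorem~\ref{thm:entmax}).
\item[(iv)] \emph{Sharpness.} Examples match both rates, the Entmax threshold and the constant for $k=2$, and show that a hypothesis $\varepsilon=O(G)$ is necessary (Section~\ref{sec:sharp}).
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Relaxation & Range & \citet{felix2026} & This paper\\
\midrule
Softmax & $\varepsilon\ge64G$ & $2n\sigma^2\log k$ & attained up to a factor $8$ if $n\ge k^2$\\
Softmax & $\varepsilon\le G/2$ & $2n\sigma^2\log k$ & $\frac{\pi^2}{6}(1-\frac1k)\,n^2\sigma^4/(G-\varepsilon)$\\
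Softmax & $\sigma^2\le G/(6n^2)$ & $2n\sigma^2\log k$ & $22\sigma^2e^{-2G/(n^2\sigma^2)}$\\
Entmax-1.5 & $\sigma^2\le G/n^2$, $n\ge3$ & $\frac83n\sigma^2(1-1/\sqrt k)$ & $0$, with the same minimizers\\
\bottomrule
\end{tabular}
\caption{Bounds on the gap between the minimal values of K-Means and of its relaxation.}
\label{tab:summary}
\end{table}

\paragraph{Organization of the Paper.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:structure} states two properties of global minimizers, from which Section~\ref{sec:objective} derives the rates and the exact recovery. Section~\ref{sec:sharp} gives the lower bounds and Section~\ref{sec:conclusions} lists what remains open. Appendix~\ref{app:proofs} contains the proofs.

\section{Related Work}
\label{sec:related}

\paragraph{The zero-temperature limit.}
The entropic relaxation is the free energy of deterministic annealing \citep{rose1998}, and \citet{teboulle2007} treats it as a smoothing of the K-Means objective. The closest work is that of \citet{felix2026}, whose setting we adopt. \citet[Proposition~2.5]{serov2026} prove the same first-order bound for Gaussian mixture data, and convergence of the minimizers, without a rate, when they are unique. \citet{lakshmanan2023} study a version with free cluster weights.

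\paragraph{Rates for entropic penalties.}
For linear programs the entropic error is exponentially small, at a rate set by the gap to the best suboptimal vertex \citep{cominetti1994,weed2018}. For semi-discrete optimal transport with fixed target points, \citet{altschuler2022} obtain a quadratic expansion whose coefficient contains $\pi^2/6$, and \citet{delalande2022} gives nonasymptotic bounds. Both assume a regular density, and \citet{altschuler2022} show that without one the rate can be arbitrarily close to linear. Here the target points are optimized, and this removes the need for regularity. We borrow from their analysis the reduction to pairs of clusters by the subadditivity of $\log(1+\cdot)$. The Laplace law used in Proposition~\ref{prop:constants} is also one of their examples.

\paragraph{Margins of optimal quantizers.}
The Voronoi boundaries of an optimal quantizer carry no mass \citep{graf2000}. \citet{telgarsky2010} quantify the gap around the boundaries that stability under single-point moves forces, and \citet[Proposition~4]{levrard2018} bounds the mass near the boundaries of an optimal codebook. Lemma~\ref{lem:pair} carries this kind of necessary condition over to relaxed minimizers. The cost of merging two clusters is Ward's formula \citep{ward1963}, and \citet{ostrovsky2012} use it to separate optimal centroids by comparing the optimal distortions for $k-1$ and $k$.

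\paragraph{Sparse maps and concentration.}
Entmax is due to \citet{peters2019}, and its margin property to \citet{blondel2020}. Exactness of small perturbations is classical for linear programs \citep{mangasarian1979}. Our passage from a relative-entropy inequality to a sub-Gaussian bound is the duality of \citet{bobkov1999}. The exchange of two responsibilities in Lemma~\ref{lem:pair}(c) is suggested by the equality case of the inequality of \citet{kearns1998}.

\paragraph{Positioning.}
For one fixed finite dataset, compactness and the margin estimates of \citet{felix2026} give exponential convergence from some temperature on. The temperature obtained in this way depends on how close the suboptimal partitions come to the optimum, which $G$ does not control. Our bounds do not involve that quantity. We know of no earlier second-order bound valid for all data, and of no earlier explicit threshold for global recovery with Entmax.

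\section{Setting: Two Relaxations and the Elbow Gap}
\label{sec:setting}

Let $k\ge2$ and let $x_1,\dots,x_n\in\mathbb R^d$ contain at least $k$ distinct points; repetitions are allowed. For $\mu\in\mathbb R^{k\times d}$ put $d_{ij}(\mu)=\|x_i-\mu_j\|^2$ and $J(\mu)=\sum_i\min_jd_{ij}(\mu)$. We write $j_i$ for a nearest centroid of $x_i$, $S_j=\{i:j_i=j\}$ and $n_j=|S_j|$. The margin of $x_i$ is $\min_{\ell\ne j_i}(d_{i\ell}-d_{ij_i})$.

Let $\mathcal P$ be the set of $n\times k$ matrices whose rows $r_i$ are probability vectors. For $r\in\mathcal P$ and the temperature $\tau=2\sigma^2$, define
\[
m_j=\sum_ir_{ij},\qquad Q(\mu;r)=\sum_{i,j}r_{ij}d_{ij}(\mu),\qquad
\mathcal E^\Omega(\mu,r)=Q(\mu;r)-\tau\sum_i\Omega(r_i).
\]
Minimizing over $r$ gives $J$ when $\Omega=0$. The Shannon entropy $H(p)=-\sum_jp_j\log p_j$ gives
\[
F_\sigma(\mu)=\min_r\mathcal E^H(\mu,r)=-\tau\sum_i\log\sum_je^{-d_{ij}(\mu)/\tau},
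\]
attained at the Softmax responsibilities $r_{ij}\propto e^{-d_{ij}/\tau}$. The Tsallis entropy $H_{3/2}(p)=\frac43(1-\sum_jp_j^{3/2})$ gives the Entmax-1.5 objective $F_\sigma^{(3/2)}$. Both objectives are at most $J$. All three energies attain their minimum, because projecting the centroids onto the convex hull of the data increases no distance. A minimizer of a reduced objective, together with its responsibilities, minimizes the joint energy.

Let $J_q^\star$ be the optimal distortion with $q$ centroids, $J^\star=J_k^\star$ and $F_\sigma^\star=\min F_\sigma$. The \emph{elbow gap} is
\[
G:=J_{k-1}^\star-J_k^\star .
\]
It is positive, since $k-1$ centroids miss some observation and a further centroid can be placed on it. For $k=2$ it is the between-cluster sum of squares of the best split. We also use
\begin{equation}
M:=\Bigl\lfloor\frac{(n-k+2)^2}{4}\Bigr\rfloor,\qquad
\Delta_\star:=\frac GM,\qquad
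\beta_\star:=\frac{\Delta_\star}{2\sigma^2},\qquad
\beta_0:=\frac{2G}{n^2\sigma^2}.
\label{eq:constants}
\end{equation}
Always $\beta_0\le\beta_\star$. If $n\ge2k$, then $n^2\le16M$ and so $\beta_\star\le4\beta_0$.

\section{Global Minimizers: A Two-Cluster Inequality and an Entropy Bound}
\label{sec:structure}

We compare a global minimizer with two competitors. One merges two centroids, and the other translates them by a common vector. The proofs are in Appendix~\ref{app:structure}.

\begin{lemma}[Two-cluster inequality]
\label{lem:pair}
Let $\Omega\in\{0,H,H_{3/2}\}$, let $(\mu,r)$ be a global minimizer of $\mathcal E^\Omega$, and put $\eta:=Q(\mu;r)-J^\star$. Then $0\le\eta\le\tau\sum_i\Omega(r_i)$. Assume $\eta<G$. Then all $m_j$ and $n_j$ are positive, and the following hold for $j\ne\ell$, with $\kappa_{j\ell}:=\|\mu_j-\mu_\ell\|^2/(m_j+m_\ell)$.
\begin{enumerate}
\item[(a)] $\kappa_{j\ell}\ge(G-\eta)/(m_jm_\ell)$ and $n_jn_\ell\le M$.
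\item[(b)] If $r'\in\mathcal P$ agrees with $r$ outside the columns $j$ and $\ell$, then
\[
\mathcal E^\Omega(\mu,r')-\mathcal E^\Omega(\mu,r)\ge\kappa_{j\ell}\Bigl(\sum_i(r'_{i\ell}-r_{i\ell})\Bigr)^2.
\]
\item[(c)] For every set $I$ of observations,
\[
\sum_{i\in I}(r_{ij}-r_{i\ell})(d_{i\ell}-d_{ij})\ge\kappa_{j\ell}\Bigl(\sum_{i\in I}(r_{ij}-r_{i\ell})\Bigr)^2.
\]
\end{enumerate}
\end{lemma}

For $\Omega=0$ and a single observation, (a) and (c) say that all margins at a K-Means optimum are at least $\Delta_\star$. For Softmax, (b) limits the total entropy of the responsibilities. The bound \eqref{eq:old} charges $n\log k$ for this entropy, whereas at a minimizer it vanishes at least linearly with the temperature.

\begin{proposition}[Entropy of a global minimizer]
\label{prop:entropy}
Assume $\varepsilon<G$, and let $r$ be the Softmax responsibilities at a global minimizer of $F_\sigma$. Then
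\begin{equation}
\sum_{i=1}^nH(r_i)\le\frac{\pi^2\tau}{6}\sum_{j<\ell}\frac1{\kappa_{j\ell}}
\le\frac{\pi^2}{12}\Bigl(1-\frac1k\Bigr)\frac{n^2\tau}{G-\varepsilon}.
\label{eq:entropy}
\end{equation}
\end{proposition}

\section{The Objective: Sharp Rates and Exact Recovery}
\label{sec:objective}

The proofs of this section are in Appendix~\ref{app:objective}.

\subsection{Minimal Values and Minimizers}

For a global minimizer $\mu_\sigma$ of $F_\sigma$, put
\[
V(\mu_\sigma):=J(\mu_\sigma)-F_\sigma(\mu_\sigma)=\bigl(J(\mu_\sigma)-J^\star\bigr)+\bigl(J^\star-F_\sigma^\star\bigr).
\]
Both terms are nonnegative, so $V$ bounds the excess distortion and the value gap at once. The estimate \eqref{eq:old} gives $V\le\varepsilon$.

\begin{theorem}[Rates without a margin]
\label{thm:main}
Let $\mu_\sigma$ be any global minimizer of $F_\sigma$.
\begin{enumerate}
\item[(a)] If $\varepsilon<G$, then
\[
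J^\star-F_\sigma^\star\le\frac{\pi^2}{6}\Bigl(1-\frac1k\Bigr)\frac{n^2\sigma^4}{G-\varepsilon},
\qquad
V(\mu_\sigma)\le\frac{\pi^2}{3}\Bigl(1-\frac1k\Bigr)\frac{n^2\sigma^4}{G-\varepsilon}.
\]
\item[(b)] If $\beta_0\ge12$, then $V(\mu_\sigma)\le22\sigma^2e^{-\beta_0}$. If in addition $n\ge2k$, then $V(\mu_\sigma)\le54\sigma^2e^{-\beta_\star}$.
\item[(c)] There is an absolute constant $C$ such that, whenever $\varepsilon\le G/2$ and $n\ge2k$,
\[
V(\mu_\sigma)\le\frac{C\sigma^2}{e^{\beta_\star}-1}.
\]
\end{enumerate}
\end{theorem}

The second bound in (a) equals $\frac{\pi^2(1-1/k)}{12\log^2k}\cdot\frac{\varepsilon^2}{G-\varepsilon}$, and its first factor is less than $1$. It therefore improves on $V\le\varepsilon$ throughout the range $\varepsilon\le G/2$. Part (c) joins the quadratic and exponential regimes in one formula.

\subsection{Arbitrary Configurations and Distributions}

Convexity in the temperature extends the quadratic rate to every configuration. This gives a refinement of \eqref{eq:old} itself, and a guarantee for approximate minimizers.

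\begin{corollary}[Localized uniform approximation]
\label{cor:local}
Let $\mu\in\mathbb R^{k\times d}$ and $E:=J(\mu)-J^\star$. If $\varepsilon\le G/2$, then
\[
0\le J(\mu)-F_\sigma(\mu)\le\frac{4n^2\sigma^4}{G}+4n\sigma^2\sqrt{\frac EG}+2\varepsilon\,\frac EG .
\]
If $\varepsilon\le G/4$ and $F$ is any function with $F_\sigma\le F\le J$, then
\[
J(\mu)-J^\star\le2\bigl(F(\mu)-\inf F\bigr)+\frac{16n^2\sigma^4}{G}.
\]
\end{corollary}

The second statement covers every Entmax-$\alpha$ objective with $\alpha>1$, since these lie between $F_\sigma$ and $J$ \citep[Section~4.1]{felix2026}.

For a probability measure $P$ with a finite second moment, define $J$ and $F_\sigma$ by integrating against $P$ instead of summing. Let $J_q^\star(P)$ and $F_\sigma^\star(P)$ be the corresponding infima.

\begin{corollary}[Arbitrary distributions]
\label{cor:population}
Let $g:=J_{k-1}^\star(P)-J_k^\star(P)$. If $2\sigma^2\log k<g$, then
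\[
0\le J_k^\star(P)-F_\sigma^\star(P)\le\frac{\pi^2}{6}\Bigl(1-\frac1k\Bigr)\frac{\sigma^4}{g-2\sigma^2\log k}.
\]
\end{corollary}

\subsection{Exact Global Recovery with Entmax-1.5}

\begin{theorem}[Equality of the global minimizers]
\label{thm:entmax}
Assume one of the following:
\begin{enumerate}
\item[(a)] $n\ge3$ and $\sigma\le\sqrt G/n$;
\item[(b)] $n\ge50k$ and $\sigma\le\sqrt{\Delta_\star}/2$.
\end{enumerate}
Then $\min F_\sigma^{(3/2)}=J^\star$, the functions $F_\sigma^{(3/2)}$ and $J$ have the same global minimizers, and the responsibilities at each of them are one-hot.
\end{theorem}

With $g=G/n$, condition (a) reads $\sigma\le\sqrt{g/n}$. \citet{felix2026} observed experimentally that the identification threshold decays as $n^{-1/2}$, and asked for a temperature schedule that follows it. Theorem~\ref{thm:entmax} provides one for global minimizers, given any positive lower bound on $g$.

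\section{Sharpness: Rates, Threshold and Constants}
\label{sec:sharp}

Let $W(n,k,G,\sigma)$ be the supremum of $J^\star-F_\sigma^\star$ over all datasets of $n$ points, in any dimension, whose elbow gap is $G$. The proofs are in Appendix~\ref{app:sharp}.

\begin{theorem}[The worst case]
\label{thm:worst}
Let $k\ge2$ and $G,\sigma>0$.
\begin{enumerate}
\item[(a)] If $n\ge2k$, $n-k$ is odd and $\varepsilon\le G/2$, then
\[
\frac25\,\frac{\sigma^2}{e^{\beta_\star}-1}\le W(n,k,G,\sigma)\le C\,\frac{\sigma^2}{e^{\beta_\star}-1}.
\]
\item[(b)] If $n-k$ is odd, there is a dataset with elbow gap $G$ on which $\min F_\sigma^{(3/2)}<J^\star$ for every $\sigma>\sqrt{\Delta_\star}/2$.
\item[(c)] If $n\ge k^2$ and $\varepsilon\ge64G$, then $\varepsilon/8\le W(n,k,G,\sigma)\le\varepsilon$.
\end{enumerate}
\end{theorem}

By (b), the threshold in Theorem~\ref{thm:entmax}(b) is exact when $n-k$ is odd. By (c), the factor $\log k$ cannot be removed from the hypothesis of Theorem~\ref{thm:main}(a). Indeed, at $\varepsilon=64G$ the worst gap is of order $G$, while $n^2\sigma^4/G$ is of order $G/\log^2k$.

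\begin{proposition}[The constant and the minimizers]
\label{prop:constants}
Let $k=2$.
\begin{enumerate}
\item[(a)] For the Laplace density $e^{-|x|}/2$ one has $g=1$ and $(J_2^\star(P)-F_\sigma^\star(P))/\sigma^4\to\pi^2/12$ as $\sigma\to0$. Hence the constant in Corollary~\ref{cor:population}, and the first constant in Theorem~\ref{thm:main}(a), cannot be lowered.
\item[(b)] Place $p$ observations at each of $\pm1$ and $q$ at $0$, where $1\le q\le p/2$, and let $2\sigma^2=q/p$. Every global minimizer of $F_\sigma$ satisfies $J(\mu_\sigma)-J^\star\ge c\,n^2\sigma^4/G$, with an absolute constant $c>0$.
\end{enumerate}
\end{proposition}

\section{Conclusions}
\label{sec:conclusions}

The worst-case accuracy of soft K-Means as a global relaxation is governed by the elbow gap. The error is linear in the temperature while $\varepsilon$ is large compared with $G$, quadratic below that level, and exponentially small once $\sigma$ falls below order $\sqrt G/n$. At that last scale Entmax-1.5 becomes exact.

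Three questions remain. We do not know the best constant in Theorem~\ref{thm:main}(a) for $k\ge3$. We have not located the change of regime inside the window $G/2<\varepsilon<64G$. Finally, our results concern global and approximate global minimizers, and they do not say which stationary point alternating minimization reaches.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:structure}}
\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We have $Q(\mu;r)\ge J(\mu)\ge J^\star$. An optimal hard clustering has energy $J^\star$, so $\mathcal E^\Omega(\mu,r)\le J^\star$. These two facts give the bounds on $\eta$. Since $\mu$ minimizes $Q(\cdot\,;r)$,
\begin{equation}
\sum_ir_{ij}(x_i-\mu_j)=0\qquad\text{for every }j.
\label{eq:centered}
\end{equation}
Let $\eta<G$, that is, $Q(\mu;r)<J_{k-1}^\star$. If $m_j=0$ or $n_j=0$, deleting the $j$-th centroid would show $Q(\mu;r)\ge J^\star_{k-1}$. Thus all $m_j$ and $n_j$ are positive.

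(a) The other $k-2$ clusters are nonempty, so $n_j+n_\ell\le n-k+2$ and $n_jn_\ell\le M$. Next, replace both $\mu_j$ and $\mu_\ell$ by $c=(m_j\mu_j+m_\ell\mu_\ell)/(m_j+m_\ell)$. By \eqref{eq:centered}, $Q$ increases by
\[
m_j\|\mu_j-c\|^2+m_\ell\|\mu_\ell-c\|^2=m_jm_\ell\kappa_{j\ell}.
\]
The new configuration has at most $k-1$ distinct centroids, so $J^\star+\eta+m_jm_\ell\kappa_{j\ell}\ge J_{k-1}^\star$.

(b) Put $t=\sum_i(r'_{i\ell}-r_{i\ell})$. Since $r'_{ij}+r'_{i\ell}=r_{ij}+r_{i\ell}$, equation \eqref{eq:centered} gives
\[
\sum_i\bigl[r'_{ij}(x_i-\mu_j)+r'_{i\ell}(x_i-\mu_\ell)\bigr]=t(\mu_j-\mu_\ell).
\]
Let $\mu'$ be obtained by adding the same vector $v$ to $\mu_j$ and $\mu_\ell$. Then
\[
Q(\mu';r')-Q(\mu;r')=-2t\langle v,\mu_j-\mu_\ell\rangle+(m_j+m_\ell)\|v\|^2.
\]
For $v=t(\mu_j-\mu_\ell)/(m_j+m_\ell)$ this equals $-\kappa_{j\ell}t^2$. The claim follows from $\mathcal E^\Omega(\mu',r')\ge\mathcal E^\Omega(\mu,r)$.

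(c) Apply (b) to the matrix in which $r_{ij}$ and $r_{i\ell}$ are exchanged for every $i\in I$. The exchange leaves $\Omega$ unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Since $H\le\log k$, we have $\eta\le\varepsilon<G$, and Lemma~\ref{lem:pair} applies. For $\theta\in[0,1]$ and $\lambda\in\mathbb R$ let
\[
h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta),\qquad
\Lambda(\theta,\lambda)=\log(1-\theta+\theta e^\lambda)-\lambda\theta .
\]

\emph{Step 1: a sub-Gaussian bound.} Fix $j\ne\ell$, and put $w_i=r_{ij}+r_{i\ell}$ and $\theta_i=r_{i\ell}/w_i$. Given $\lambda$, define $r'$ by
\[
\theta_i'=\frac{\theta_ie^\lambda}{1-\theta_i+\theta_ie^\lambda},\qquad r'_{i\ell}=w_i\theta_i',\qquad r'_{ij}=w_i(1-\theta_i'),
\]
leaving the other columns unchanged, and let $t=\sum_iw_i(\theta_i'-\theta_i)$. For Softmax responsibilities, $d_{is}+\tau\log r_{is}$ does not depend on $s$. Hence
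\[
\mathcal E^H(\mu,r')-\mathcal E^H(\mu,r)=\tau\sum_{i,s}r'_{is}\log\frac{r'_{is}}{r_{is}}
=\tau\Bigl(\lambda t-\sum_iw_i\Lambda(\theta_i,\lambda)\Bigr).
\]
By Lemma~\ref{lem:pair}(b),
\begin{equation}
\sum_iw_i\Lambda(\theta_i,\lambda)\le\lambda t-\frac{\kappa_{j\ell}}\tau t^2\le\frac{\tau\lambda^2}{4\kappa_{j\ell}}.
\label{eq:subgaussian}
\end{equation}

\emph{Step 2: integration in $\lambda$.} With $\nu(\lambda)=e^\lambda/(e^\lambda-1)^2$, we claim that
\begin{equation}
\int_{\mathbb R}\Lambda(\theta,\lambda)\nu(\lambda)\,d\lambda=h(\theta),\qquad
\int_{\mathbb R}\lambda^2\nu(\lambda)\,d\lambda=\frac{2\pi^2}{3}.
\label{eq:integrals}
\end{equation}
The function $\Lambda(\cdot,\lambda)$ vanishes at $0$ and $1$, and its second derivative at $u$ is $-(e^\lambda-1)^2/(1-u+ue^\lambda)^2$. With the Green function $K(\theta,u)=\min(\theta,u)(1-\max(\theta,u))$, it follows that
\[
\Lambda(\theta,\lambda)\nu(\lambda)=\int_0^1K(\theta,u)\frac{e^\lambda}{(1-u+ue^\lambda)^2}\,du .
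\]
The last fraction integrates in $\lambda$ to $1/(u(1-u))$. By Tonelli's theorem, the first integral in \eqref{eq:integrals} equals
\[
(1-\theta)\int_0^\theta\frac{du}{1-u}+\theta\int_\theta^1\frac{du}u=h(\theta).
\]
The function $\nu$ is even and equals $\sum_{q\ge1}qe^{-q\lambda}$ for $\lambda>0$, so the second integral is $4\sum_qq^{-2}=2\pi^2/3$. Integrating \eqref{eq:subgaussian} against $\nu$ now gives
\begin{equation}
\sum_iw_ih(\theta_i)\le\frac{\pi^2\tau}{6\kappa_{j\ell}}.
\label{eq:pair-entropy}
\end{equation}

\emph{Step 3: summation over pairs.} By the subadditivity of $\log(1+\cdot)$,
\[
H(r_i)=\sum_jr_{ij}\log\Bigl(1+\sum_{\ell\ne j}\frac{r_{i\ell}}{r_{ij}}\Bigr)
\le\sum_j\sum_{\ell\ne j}r_{ij}\log\Bigl(1+\frac{r_{i\ell}}{r_{ij}}\Bigr)
=\sum_{j<\ell}(r_{ij}+r_{i\ell})\,h\Bigl(\frac{r_{i\ell}}{r_{ij}+r_{i\ell}}\Bigr).
\]
Together with \eqref{eq:pair-entropy}, this proves the first inequality in \eqref{eq:entropy}. The second follows from Lemma~\ref{lem:pair}(a) and $\sum_{j<\ell}m_jm_\ell\le\frac12(1-\frac1k)n^2$.
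\end{proof}

\subsection{Proofs for Section~\ref{sec:objective}}
\label{app:objective}

Write $\mathcal H(r)=\sum_iH(r_i)$. The value gap at temperature $t\ge0$ is
\[
\gamma(t):=\max_{\mu,r}\bigl[J^\star-Q(\mu;r)+t\mathcal H(r)\bigr],
\]
so that $\gamma(0)=0$ and $\gamma(\tau)=J^\star-F_\sigma^\star$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be the responsibilities at $\mu_\sigma$, and abbreviate $V=V(\mu_\sigma)$ and $\mathcal H=\mathcal H(r)$.

(a) Put $A=\frac{\pi^2}{12}(1-\frac1k)\,n^2/(G-\varepsilon)$. By Proposition~\ref{prop:entropy},
\[
V\le Q(\mu_\sigma;r)-F_\sigma(\mu_\sigma)=\tau\mathcal H\le A\tau^2,
\]
which is the second bound. For $0\le t'<t\le\tau$, the same proposition shows that a maximizer in the definition of $\gamma(t)$ has entropy at most $At$. Using it as a competitor at $t'$ gives $\gamma(t)-\gamma(t')\le(t-t')At$. Summing over finer and finer subdivisions of $[0,\tau]$ yields $\gamma(\tau)\le A\tau^2/2$, which is the first bound.

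(b) Since $k\le n$, we have $\varepsilon/G=4\log k/(n\beta_0)\le4/(12e)<1/8$. Proposition~\ref{prop:entropy} then gives $\mathcal H\le8\pi^2/(21\beta_0)<1/3$. Define
\[
z=\max_i(1-r_{ij_i}),\qquad Z_i=\sum_{\ell\ne j_i}e^{-(d_{i\ell}-d_{ij_i})/\tau},\qquad Z=\sum_iZ_i .
\]
Then $V=\tau\sum_i\log(1+Z_i)\le\tau Z$ and $z\le Z$. Moreover $r_{ij_i}=\max_jr_{ij}\ge e^{-H(r_i)}\ge e^{-1/3}$, so $1-2z\ge0.433$.

Fix $j\ne\ell$, and order the numbers $d_{i\ell}-d_{ij}$, $i\in S_j$, as $\delta_1\le\delta_2\le\cdots$. Apply Lemma~\ref{lem:pair}(c) to the first $q$ of these observations. Each of them has $r_{ij}-r_{i\ell}\ge1-2z$, so $\delta_q\ge q(1-2z)\kappa_{j\ell}$. Summing a geometric series for each ordered pair gives
\[
Z\le\sum_{j\ne\ell}\frac1{e^{(1-2z)\kappa_{j\ell}/\tau}-1}.
\]
By convexity, $e^{b/y}-1\ge(e^b-1)/y$ for $b>0$ and $0<y\le1$. Hence, for $b>0$ and $y_{j\ell}\in(0,1]$,
\begin{equation}
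\frac{(1-2z)\kappa_{j\ell}}\tau\ge\frac b{y_{j\ell}}\ \text{ for all }j\ne\ell
\quad\Longrightarrow\quad
Z\le\frac{\sum_{j\ne\ell}y_{j\ell}}{e^b-1}.
\label{eq:geometric}
\end{equation}

First take $y_{j\ell}=4m_jm_\ell/n^2$. These numbers are at most $1$ and their sum is at most $4$. By Lemma~\ref{lem:pair}(a), $\eta\le\tau\mathcal H$ and $n\ge2$, the hypothesis of \eqref{eq:geometric} holds with $b=(1-2z)(\beta_0-\mathcal H)$. Since $b\ge0.433\cdot\frac{35}{36}\beta_0\ge0.42\beta_0$, we get
\[
2z\beta_0\le2Z\beta_0\le\frac{8\beta_0}{e^{0.42\beta_0}-1}\le\frac{96}{e^{5.04}-1}<\frac23 .
\]
Therefore $b\ge\beta_0-\mathcal H-2z\beta_0\ge\beta_0-1$, and \eqref{eq:geometric} gives $Z\le4/(e^{\beta_0-1}-1)\le11e^{-\beta_0}$. This proves the first bound.

Now let $n\ge2k$ and take $y_{j\ell}=n_jn_\ell/M$. These numbers lie in $(0,1]$ by Lemma~\ref{lem:pair}, and their sum is at most $n^2/M\le16$. We have $m_j\le n_j+Z\le n_j(1+Z)$ and $(1-2z)(1+Z)^{-2}\ge1-4Z$. So the hypothesis of \eqref{eq:geometric} holds with $b=(1-4Z)(\beta_\star-\mathcal H)$. Because $4Z\beta_\star\le176\beta_0e^{-\beta_0}<1/6$, we have $b\ge\beta_\star-1/2$. Thus $Z\le16/(e^{\beta_\star-1/2}-1)\le27e^{-\beta_\star}$.

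(c) For $\beta_0\ge12$ use (b). For $\beta_0<12$, part (a) gives
\[
V\le\frac{4\pi^2\sigma^2}{3\beta_0}\le\frac{16\pi^2\sigma^2}{3\beta_\star}.
\]
In this case $\beta_\star<48$, and $(e^\beta-1)/\beta$ is bounded on $(0,48)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Let $\tau_0=G/(2n\log k)$, so that $\tau\le\tau_0$. Theorem~\ref{thm:main}(a) gives $\gamma(t)\le n^2t^2/G$ for $t\le\tau_0$. The function $f(t)=\max_r[J(\mu)-Q(\mu;r)+t\mathcal H(r)]$ is convex, vanishes at $0$, and is at most $E+\gamma(t)$. Hence, for $\tau\le t\le\tau_0$,
\begin{equation}
J(\mu)-F_\sigma(\mu)=f(\tau)\le\frac\tau tf(t)\le\frac{\tau E}t+\frac{n^2\tau t}G .
\label{eq:convexity}
\end{equation}
If $E=0$, take $t=\tau$. Otherwise put $t_1=\sqrt{EG}/n$ and $t=\min\{\tau_0,\max\{\tau,t_1\}\}$. Then $t\le\tau+t_1$ and $1/t\le1/\tau_0+1/t_1$, which gives the first claim.

If $\varepsilon\le G/4$, we may take $t=2\tau$ in \eqref{eq:convexity}. Since $F_\sigma(\mu)\le F(\mu)$ and $\inf F\le J^\star$,
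\[
E=\bigl(J(\mu)-F_\sigma(\mu)\bigr)+\bigl(F_\sigma(\mu)-J^\star\bigr)\le\frac E2+\frac{2n^2\tau^2}G+F(\mu)-\inf F .
\]
Rearranging gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:population}]
Choose empirical measures $P_n$ of $n$ points that converge to $P$ in the quadratic Wasserstein distance $W_2$. The distance to a set is $1$-Lipschitz, so
\[
\bigl|J_q^\star(P_n)^{1/2}-J_q^\star(P)^{1/2}\bigr|\le W_2(P_n,P).
\]
The elbow gaps $G_n$ of the datasets therefore satisfy $G_n/n\to g$. For fixed $\mu$, the integrand of $F_\sigma(\mu)$ is continuous with quadratic growth, so its integrals converge as well. Divide the first bound of Theorem~\ref{thm:main}(a) by $n$, read it as a lower bound on $F_\sigma(\mu)/n$, and let $n\to\infty$. Then take the infimum over $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entmax}]
Let $(\mu,r)$ minimize $\mathcal E^{H_{3/2}}$. It suffices to show that every row of $r$ is one-hot. In that case
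\[
\min F_\sigma^{(3/2)}=Q(\mu;r)\ge J(\mu)\ge J^\star\ge\min F_\sigma^{(3/2)},
\]
so the minimal values agree and $\mu$ minimizes $J$. Conversely, $F_\sigma^{(3/2)}\le J$ then shows that every minimizer of $J$ minimizes $F_\sigma^{(3/2)}$.

Put $u=\max_i\sum_j\sqrt{r_{ij}}-1$, which vanishes exactly when all rows are one-hot, and suppose $u>0$. By the Cauchy--Schwarz inequality, $\sum_jr_{ij}^{3/2}\ge1/(1+u)$ for every $i$. With $c=4n\tau/(3G)$, Lemma~\ref{lem:pair} gives $\eta\le cGu/(1+u)$.

In case (a), $c\le8/(3n)<1$. In case (b) we have $n\ge100$, $n^2\le4.17M$ and $2\tau\le G/M$, so $c\le0.03$. In both cases $\eta<G$ and
\begin{equation}
(G-\eta)(1+u)\ge G\bigl(1+(1-c)u\bigr)>G .
\label{eq:ent-lower}
\end{equation}

Let $p=r_i$ be a row attaining $u$, and let $a\ge2$ be the size of its support. We claim that, for $j\ne\ell$ in the support,
\begin{equation}
\kappa_{j\ell}\bigl(\sqrt{p_j}+\sqrt{p_\ell}\bigr)\le2\tau .
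\label{eq:ent-pair}
\end{equation}
The first-order condition for this row is $d_{i\ell}-d_{ij}=2\tau(\sqrt{p_j}-\sqrt{p_\ell})$. If $p_j\ne p_\ell$, then \eqref{eq:ent-pair} follows from Lemma~\ref{lem:pair}(c) with $I=\{i\}$. If $p_j=p_\ell$, then $d_{ij}=d_{i\ell}$, and moving a small mass $t$ from $j$ to $\ell$ raises the energy by $\tau t^2/\sqrt{p_j}+o(t^2)$. Lemma~\ref{lem:pair}(b) then gives \eqref{eq:ent-pair}.

By Lemma~\ref{lem:pair}(a), it follows that
\begin{equation}
(G-\eta)\bigl(\sqrt{p_j}+\sqrt{p_\ell}\bigr)\le2\tau m_jm_\ell .
\label{eq:ent-mass}
\end{equation}
Sum this over the unordered pairs in the support. The left sides add up to $(G-\eta)(a-1)(1+u)$, and the right sides to at most $\tau n^2(1-1/a)$. Hence
\begin{equation}
(G-\eta)(1+u)\le\frac{\tau n^2}a .
\label{eq:ent-upper}
\end{equation}
In case (a) the right side is at most $G$, which contradicts \eqref{eq:ent-lower}.

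In case (b), \eqref{eq:ent-lower} and \eqref{eq:ent-upper} give $1+0.97u\le2.085/a$, so $a=2$ and $u<0.05$. Consider any row, and write its largest entry as $1-z$. The sum of the square roots of its entries is at least $\sqrt{1-z}+\sqrt z$, and also at least $1/\sqrt{1-z}$. Both quantities are therefore at most $1+u$, and
\[
z=\frac{z(1-z)}{1-z}\le\Bigl(u+\frac{u^2}2\Bigr)^2(1+u)^2\le2u^2 .
\]
By Lemma~\ref{lem:pair}(c), the largest entry belongs to the nearest centroid. Thus $m_j\le n_j+2nu^2$ for all $j$, and
\[
m_jm_\ell\le M+2n^2u^2+4n^2u^4\le M(1+9u^2).
\]
Since $a=2$, the left side of \eqref{eq:ent-mass} is $(G-\eta)(1+u)$, and its right side is at most $G(1+9u^2)$. With \eqref{eq:ent-lower} this gives $0.97u\le9u^2$, which is impossible for $0<u<0.05$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sharp}}
\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The upper bounds are Theorem~\ref{thm:main}(c) and \eqref{eq:old}. Rescaling the data and $\sigma$ together shows that each lower bound need only be proved for one value of $G$.

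\emph{The dataset for (a) and (b).} Let $N=n-k+2=2p+1$, so that $M=p(p+1)$. With $\phi(t)=\sqrt{t(N-t)}$, put
\[
x_i=\phi(i-1)-\phi(i),\qquad 1\le i\le N .
\]
These points discretize a scaled Student law with two degrees of freedom. They increase with $i$ because $\phi$ is strictly concave, and the first $t$ of them sum to $-\phi(t)$. For $1\le t<N$, the split after $x_t$ has between-cluster sum of squares $\phi(t)^2(\frac1t+\frac1{N-t})=N$. An optimal $2$-clustering on the line is a split, so every split is optimal.

Add $k-2$ points so far from these and from each other that they are singletons in every optimal clustering with $k$ or $k-1$ centroids. Then $G=N$ and $\Delta_\star=N/M$.

Let $\bar\mu$ be the optimum that splits after $x_p$, so $\bar\mu_1=-\sqrt M/p$ and $\bar\mu_2=\sqrt M/(p+1)$. A direct computation gives, for $0\le q\le p$,
\[
(x-\bar\mu_1)^2-(x-\bar\mu_2)^2=\Delta_\star\bigl(1+2\sqrt M\,x\bigr),\qquad
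x_{p+1+q}=\frac{2q}{\phi(p+q)+\phi(p+q+1)} .
\]

(a) For $0\le q<\lceil N/4\rceil$ we have $2q+1\le2N/3$, and so
\[
\phi(p+q)\ge\phi(p+q+1)=\tfrac12\sqrt{N^2-(2q+1)^2}\ge\tfrac23\sqrt M .
\]
The margin of $x_{p+1+q}$ is therefore at most $(1+3q)\Delta_\star$. Use $\log(1+y)\ge y\log2$ on $[0,1]$ and $1-e^{-3\beta}\le3(1-e^{-\beta})$ to obtain
\[
J^\star-F_\sigma^\star\ge J(\bar\mu)-F_\sigma(\bar\mu)
\ge\tau\log2\sum_{q=0}^{\lceil N/4\rceil-1}e^{-(1+3q)\beta_\star}
\ge\frac{\tau\log2}3\cdot\frac{1-e^{-3N\beta_\star/4}}{e^{\beta_\star}-1}.
\]
The condition $\varepsilon\le N/2$ gives $N\beta_\star/4\ge1/\tau\ge2\log2$, so the last numerator is at least $63/64$. Finally, $\frac{2\log2}3\cdot\frac{63}{64}>\frac25$.

(b) The observation $x_{p+1}=0$ has margin $\Delta_\star$ at $\bar\mu$. Moving a small mass $t$ of it to the first centroid changes the Tsallis energy by $(\Delta_\star-4\sigma^2)t+O(t^{3/2})$. This is negative for small $t$ when $\sigma>\sqrt{\Delta_\star}/2$.

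(c) For $k=2$, placing both centroids at the mean gives $J^\star-F_\sigma^\star\ge\varepsilon-G$ on any dataset. Let $k\ge3$, $K=k-1$, $L=\lceil K/2\rceil$ and $\xi=1/(6L)$. Consider the grid $Y$ of points
\[
y_{pq}=\bigl(\sqrt{1+\xi}\,e_p,\ e_q\bigr)\in\mathbb R^K\times\mathbb R^L,
\]
with $K$ rows indexed by $p$ and $L$ columns indexed by $q$. This is a weighted version of the edge embedding of \citet{awasthi2015}. We show that losing one centroid on $Y$ costs about as much as losing half of them.

The distortion of a cluster of $s$ points is the sum of the squared distances over ordered pairs, divided by $2s$. On $Y$ it equals
\[
s-1+\frac{U+\xi R}{s},
\]
where $R$ counts the ordered pairs in different rows, and $U$ those in different rows and different columns. Hence $J_K^\star(Y)=KL-K$, attained by the rows.

For each cluster choose a line, meaning a row or a column, that contains the largest number $w$ of its points, and put $o=s-w$. A point of the cluster off that line differs in both indices from at least $w-1$ points of the cluster, namely all but at most one of those on the line. By the maximality of $w$, it also differs in both indices from at least $s-1-2(w-1)$ points. One of these two numbers is at least $(s-1)/3$, so $U/s\ge o/6$. If the line is a column, no row contains more than $o+1$ points of the cluster, so $R/s\ge w-1$.

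Take a partition of $Y$ into $K-1$ nonempty clusters, and suppose that $v$ of them have chosen a column. Then at least $v+1$ rows are not chosen. There are two cases.
\begin{itemize}
\item If $v<L$, at least $(v+1)(L-v)\ge L$ points lie on no chosen line, so $\sum o\ge L$.
\item If $v\ge L$, every point of an unchosen row lies off the line of its cluster, or that line is a column through it. So $\sum o+\sum_{\rm col}(w-1)\ge(v+1)L-v\ge L^2$, where the second sum is over the clusters that have chosen a column.
\end{itemize}
In both cases the distortion is at least $KL-(K-1)+L/6$. Thus $G_Y:=J_{K-1}^\star(Y)-J_K^\star(Y)\ge L/6$. On the other hand, the partition into the $L$ columns has distortion
\[
L(1+\xi)(K-1)=J_K^\star(Y)+K-L+\frac{K-1}6\le J_K^\star(Y)+\frac{4L}3\le J_K^\star(Y)+8G_Y .
\]

Add $n-KL\ge n/2$ copies of one sufficiently distant point. The resulting dataset has $J^\star=J_K^\star(Y)$ and $G=G_Y$. Put $L$ centroids at the column means and the other $k-L=\lceil k/2\rceil\ge\sqrt k$ at the distant point. This gives
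\[
F_\sigma^\star\le J^\star+8G-\frac n2\,\tau\log\sqrt k=J^\star+8G-\frac\varepsilon4 ,
\]
and so $J^\star-F_\sigma^\star\ge\varepsilon/8$ when $\varepsilon\ge64G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
(a) Splitting the Laplace law at $\pm t$, $t\ge0$, lowers the distortion by $(1+t)^2/(2e^t-1)\le1$, with equality at $t=0$. Hence $g=1$ and $\bar\mu=(-1,1)$ is optimal. The margin of $x$ at $\bar\mu$ is $4|x|$, so by dominated convergence
\[
J(\bar\mu)-F_\sigma(\bar\mu)=\frac{\tau^2}4\int_0^\infty e^{-\tau y/4}\log(1+e^{-y})\,dy=\Bigl(\frac{\pi^2}{12}+o(1)\Bigr)\sigma^4 .
\]
This is a lower bound on the value gap, and Corollary~\ref{cor:population} gives the matching upper bound. A smaller constant in Theorem~\ref{thm:main}(a) would pass to the corollary by its proof.

(b) Here $n=2p+q\le3p$ and $G=pn/(p+q)\ge2n/3$, so $\varepsilon=n\tau\log2<G$. Let $\mu$ minimize $F_\sigma$. Then $J(\mu)\le J^\star+\varepsilon<J_1^\star$. Up to symmetry, its nearest-centroid partition is therefore $\{-1,0\},\{1\}$, which is optimal. With $c_1=-1/(1+\tau)$,
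\[
J(\mu)-J^\star=(p+q)(\mu_1-c_1)^2+p(1-\mu_2)^2 .
\]
If $|\mu_1-c_1|\ge\tau$, this is at least $p\tau^2$.

Otherwise $|\mu_1|\ge1-2\tau\ge0$. Since $|\mu_2|\le1$ by \eqref{eq:centered}, we get $\mu_2^2-\mu_1^2\le4\tau$. Each observation at $0$ then gives the second centroid a responsibility of at least $1/(1+e^4)\ge1/56$. By \eqref{eq:centered},
\[
m_2(1-\mu_2)=\sum_ir_{i2}(1-x_i)\ge\frac q{56},
\]
so $1-\mu_2\ge\tau/168$. In both cases $J(\mu)-J^\star\ge p\tau^2/168^2$, and $p\ge n/3\ge2n^2/(9G)$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Altschuler et~al.(2022)]{altschuler2022} J.~M. Altschuler, J.~Niles-Weed and A.~J. Stromme. Asymptotics for semidiscrete entropic optimal transport. \emph{SIAM Journal on Mathematical Analysis}, 2022. arXiv:2106.11862.
\bibitem[Awasthi et~al.(2015)]{awasthi2015} P.~Awasthi, M.~Charikar, R.~Krishnaswamy and A.~K. Sinop. The hardness of approximation of Euclidean $k$-means. \emph{SoCG}, 2015.
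\bibitem[Blondel et~al.(2020)]{blondel2020} M.~Blondel, A.~F.~T. Martins and V.~Niculae. Learning with Fenchel--Young losses. \emph{JMLR}, 2020.
\bibitem[Bobkov and G\"otze(1999)]{bobkov1999} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{Journal of Functional Analysis}, 1999.
\bibitem[Cominetti and San Mart\'in(1994)]{cominetti1994} R.~Cominetti and J.~San Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Mathematical Programming}, 1994.
\bibitem[Delalande(2022)]{delalande2022} A.~Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. \emph{AISTATS}, 2022. arXiv:2110.12678.
\bibitem[Felix Arredondo et~al.(2026)]{felix2026} F.~de~J. Felix Arredondo, M.~A. Ucan Puc and C.~Astengo Nouguez. K-Means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with Entmax. arXiv:2603.04625, 2026.
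\bibitem[Graf and Luschgy(2000)]{graf2000} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem[Kearns and Saul(1998)]{kearns1998} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem[Lakshmanan and Pichler(2023)]{lakshmanan2023} R.~Lakshmanan and A.~Pichler. Soft quantization using entropic regularization. arXiv:2309.04428, 2023.
\bibitem[Levrard(2018)]{levrard2018} C.~Levrard. Quantization/clustering: when and why does $k$-means work? arXiv:1801.03742, 2018.
\bibitem[Mangasarian and Meyer(1979)]{mangasarian1979} O.~L. Mangasarian and R.~R. Meyer. Nonlinear perturbation of linear programs. \emph{SIAM Journal on Control and Optimization}, 1979.
\bibitem[Ostrovsky et~al.(2012)]{ostrovsky2012} R.~Ostrovsky, Y.~Rabani, L.~J. Schulman and C.~Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. \emph{Journal of the ACM}, 2012.
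\bibitem[Peters et~al.(2019)]{peters2019} B.~Peters, V.~Niculae and A.~F.~T. Martins. Sparse sequence-to-sequence models. \emph{ACL}, 2019.
\bibitem[Rose(1998)]{rose1998} K.~Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. \emph{Proceedings of the IEEE}, 1998.
\bibitem[Serov et~al.(2026)]{serov2026} V.~Serov, A.~Balanov and T.~Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.
\bibitem[Teboulle(2007)]{teboulle2007} M.~Teboulle. A unified continuous optimization framework for center-based clustering methods. \emph{JMLR}, 2007.
\bibitem[Telgarsky and Vattani(2010)]{telgarsky2010} M.~Telgarsky and A.~Vattani. Hartigan's method: $k$-means clustering without Voronoi. \emph{AISTATS}, 2010.
\bibitem[Ward(1963)]{ward1963} J.~H. Ward. Hierarchical grouping to optimize an objective function. \emph{Journal of the American Statistical Association}, 1963.
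\bibitem[Weed(2018)]{weed2018} J.~Weed. An explicit analysis of the entropic penalty in linear programming. \emph{COLT}, 2018.
\end{thebibliography}

\end{document}
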